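\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathpartir}

\newcommand{\M}{$\mathcal{M}$}
\newcommand{\Ty}{\mathsf{Ty}\,}
\newcommand{\Tv}{\mathsf{Tv}\,}
\newcommand{\Ct}{\mathsf{Ct}\,}
\newcommand{\Fv}{\mathsf{Fv}\,}
\newcommand{\Bv}{\mathsf{Bv}\,}
\newcommand{\Abs}{\mathsf{Abs}\,}
\newcommand{\bind}{\mathsf{bind}}
\newcommand{\propT}{\mathsf{prop}}
\newcommand{\up}{{\uparrow}}
\newcommand{\All}{{\textstyle\bigwedge}}
\newcommand{\imp}{\Longrightarrow}

\begin{document}

\title{Isabelle's Metalogic:\\ A Short Soundness Proof for the Proof Checker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Soundness Proof for the Proof Checker}
\institute{}
\maketitle

\begin{abstract}
Nipkow and Ro{\ss}kopf defined a checker for Isabelle's proof terms and showed
that whatever it accepts is derivable in Isabelle's metalogic. We give a short,
self-contained proof of this theorem, polymorphism and type classes included.
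The main step is that, in a wellformed theory, $\beta\eta$-reduction preserves
provability. It becomes an induction with two cases, which needs no prior proof
of subject reduction and no conditions on the hypotheses. Our proof is on paper
and treats the checker as a mathematical function, before its refinement to
code.
\end{abstract}

\section{Introduction}

A proof checker lets us trust a theorem without trusting the program that found
the proof, provided we know that the checker is sound. Nipkow and
Ro{\ss}kopf~\cite{NR} established this for a checker of Isabelle's proof terms:
if it accepts $P$ as a proof of $p$ in the theory $\Theta$, then $p$ follows
from the hypotheses of $P$ in Isabelle's metalogic \M. Their final induction
over $P$ is easy. The work lies underneath it, because the checker normalizes
terms, whereas the $\beta$ and $\eta$ rules of \M\ apply only at the root of a
closed, welltyped term. They bridge this gap with a large library about terms
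and derived rules.

Our contribution is a proof that does without most of this library. It is
organized around the relation
\[
  s\approx t \quad\text{iff}\quad
  \text{$s\equiv t$ is provable from no hypotheses}
\]
in a wellformed theory, and it rests on three observations.
\begin{itemize}
\item Provable terms are welltyped, so $s\approx t$ already says that $t$ has
the type of $s$. An induction that turns reductions into $\approx$ therefore
supplies its own typing premises. Subject reduction comes out as a by-product.
\item Without hypotheses there are no eigenvariable conditions. The equality
axioms can be instantiated without renaming, and the resulting equations can be
used under any set of hypotheses.
\item The relation $\approx$ is extensional. One argument then covers both
$\eta$-steps and steps below a binder, and an opened body never has to be
abstracted again.
\end{itemize}

The soundness theorem (Theorem~\ref{thm:sound}) has the same statement as
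Theorem~2 of~\cite{NR}, and the inference system is unchanged. The result on
reduction (Theorem~\ref{thm:conv}) is stronger than its counterpart there, which
assumes a finite set of welltyped hypotheses. We take definitions from earlier
work, but no lemmas. Since \cite{NR} describes the checker only in outline, we
spell it out in Sect.~\ref{sec:checker}. Code generation and the integration
with Isabelle are separate from the soundness theorem and are not treated here.

\subsection{Related Work}

Paulson~\cite{Paulson89} introduced \M, Wenzel~\cite{Wenzel} its representation
of class membership, and Berghofer and Nipkow~\cite{BN} its proof terms. The
only earlier soundness proof for the checker that we know of is the one by
Nipkow and Ro{\ss}kopf, published as a conference paper~\cite{NR}, a formal
development~\cite{AFP} and a journal article~\cite{RN}. We keep its overall
plan: reductions become provable equations, and an induction over proof terms
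with a freshness invariant finishes the argument. Lemma~\ref{lem:reg} is their
Theorem~1 for wellformed theories. They also point out that the quantifier
rules can instantiate term variables.

The individual techniques are known. The identities in Lemma~\ref{lem:open} are
instances of the usual De Bruijn laws (e.g.~\cite{Nipkow01}), and opening a
binder with a fresh variable is the locally nameless method~\cite{Chargueraud}.
The interchangeability of extensionality with $\eta$ and the abstraction rule is
classical~\cite{Barendregt}; Chen~\cite{Chen} discusses it for Isabelle.
Paulson~\cite{Paulson83} justifies rewriting by conversions that return
equations. Reading subject reduction off a typed equality is familiar from type
theories with judgmental equality~\cite{Adams}. Weakening is derived from the
implication rules in the HOL system~\cite{GM}. What we add is an arrangement of
these techniques in which little remains to be proved.

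Harrison~\cite{Harrison} and, more recently, Benzm\"uller and
Kirchner~\cite{BK} verify calculi for higher-order logic against a semantics.
That is a different problem from ours, where the calculus is the specification.

\section{Types and Terms}

We write $a\# as$ for adding an element to the front of a list, $as\,@\,bs$ for
concatenation, $|as|$ for length and $as\,!\,i$ for the element at position $i$,
counting from $0$. A \emph{sort} $S$ is a set of class names. Types and terms are
\begin{align*}
T,U &::= \Ty\kappa\,[T_1,\dots,T_k] \mid \Tv a\,S\\
s,t,u &::= \Ct c\,T \mid \Fv v\,T \mid \Bv i \mid \Abs T\,t \mid t\bullet u .
\end{align*}
The function type $T\to U$, the type $\propT$ and the type $T\,\mathsf{itself}$
are built with $\mathsf{Ty}$. The letters $x,y,z$ stand for free variables
$\Fv v\,T$. There are infinitely many names $v$. The \emph{size} of a term is
its number of term constructors.

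We need three operations: lifting $\up_n t$, substitution $t[u/n]$ and binding
$\bind^x_n\,t$. In~\cite{NR} they are called \textsf{lift}, \textsf{subst-bv2}
and \textsf{bind-fv2}. Each distributes over application and fixes the leaves
not mentioned in its equations:
\begin{align*}
\up_n(\Bv i)&=\begin{cases}\Bv i& i<n\\ \Bv(i+1)& i\ge n\end{cases}
 & \up_n(\Abs T\,t)&=\Abs T\,(\up_{n+1}t)\\
(\Bv i)[u/n]&=\begin{cases}\Bv i& i<n\\ u& i=n\\ \Bv(i-1)& i>n\end{cases}
 & (\Abs T\,t)[u/n]&=\Abs T\,(t[\up_0u/n{+}1])\\
\bind^x_n\,x&=\Bv n
 & \bind^x_n(\Abs T\,t)&=\Abs T\,(\bind^x_{n+1}\,t).
\end{align*}
We abbreviate $\up_0t$ to $\up t$ and $t[u/0]$ to $t[u]$.

A \emph{reduction step} $s\rhd t$ rewrites one subterm of $s$, at any position,
by one of
\[
  (\Abs T\,b)\bullet u \;\rhd\; b[u]
  \qquad\qquad
  \Abs T\,(\up f\bullet\Bv 0)\;\rhd\; f .
\]
The second rule is the usual $\eta$-rule: the terms $\up f$ are those in which
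index $0$ is not loose, and $f$ is recovered by decrementing the loose indices.
The reflexive transitive closure of $\rhd$ is $\rhd^*$.

\begin{lemma}\label{lem:open}
For a free variable $x$ and $k\le n$,
\begin{align}
(\up_n t)[x/n] &= t, \label{eq:cancel}\\
(\up_k t)[x/n{+}1] &= \up_k(t[x/n]), \label{eq:lift}\\
t[u/k][x/n] &= t[x/n{+}1]\,[\,u[x/n]\,/k]. \label{eq:subst}
\end{align}
Moreover, $s\rhd t$ implies $s[x/n]\rhd t[x/n]$.
\end{lemma}

\begin{proof}
Each identity is proved by induction on $t$, for all values of the other
parameters. Let $t=\Bv i$. Then (\ref{eq:cancel}) is immediate. Both sides of
(\ref{eq:lift}) equal
\[
\Bv i\ \ (i<k),\qquad \Bv(i{+}1)\ \ (k\le i<n),\qquad x\ \ (i=n),\qquad
\Bv i\ \ (i>n),
\]
and both sides of (\ref{eq:subst}) equal
\begin{gather*}
\Bv i\ \ (i<k),\qquad u[x/n]\ \ (i=k),\qquad \Bv(i{-}1)\ \ (k<i\le n),\\
x\ \ (i=n+1),\qquad \Bv(i{-}2)\ \ (i>n+1).
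\end{gather*}
Other leaves are fixed, and applications are treated componentwise. Below an
abstraction $k$ and $n$ grow by one while $\up x=x$, so the induction hypothesis
applies. In (\ref{eq:subst}) it is applied to $\up u$, and we finish with
$(\up u)[x/n{+}1]=\up(u[x/n])$, an instance of (\ref{eq:lift}).

The last claim follows by induction on the position of the redex, for all $n$.
At the root use (\ref{eq:subst}) for $\beta$ and (\ref{eq:lift}) for $\eta$,
both with $k=0$. \qed
\end{proof}

\section{Sorts and Signatures}

A \emph{signature} declares types for constants, arities for type constructors,
a subclass order, and a partial map $\mathit{tcs}$. For a type constructor
$\kappa$ in its domain, $\mathit{tcs}\,\kappa$ is a partial map from classes to
lists of argument sorts. The type $\Tv a\,S$ \emph{has sort} $S'$ if every class
in $S'$ lies above some class in $S$. The type $\Ty\kappa\,Ts$ has sort $S'$ if
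$\mathit{tcs}\,\kappa$ is defined and maps every $c\in S'$ to a list of sorts
that the types $Ts$ have, componentwise.

The type $\Tv a\,S$ is \emph{wellformed} if $S$ is a normalized sort of declared
classes; the details of this condition will not matter. The type
$\Ty\kappa\,Ts$ is wellformed if $\kappa$ has arity $|Ts|$ and all of $Ts$ are
wellformed.

We combine the wellformedness and typing judgments for terms into one. Contexts
$Ts$ are lists of wellformed types.
\begin{mathpar}
\inferrule{T\text{ wellformed}\\ T\text{ an instance of the declared type of }c}
          {Ts\vdash_\tau\Ct c\,T:T}
\and
\inferrule{T\text{ wellformed}}{Ts\vdash_\tau\Fv v\,T:T}
\and
\inferrule{i<|Ts|}{Ts\vdash_\tau\Bv i:Ts\,!\,i}
\and
\inferrule{T\text{ wellformed}\\ T\# Ts\vdash_\tau t:U}
          {Ts\vdash_\tau\Abs T\,t:T\to U}
\and
\inferrule{Ts\vdash_\tau t:T\to U\\ Ts\vdash_\tau u:T}
          {Ts\vdash_\tau t\bullet u:U}
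\end{mathpar}
We write $t:T$ for $[\,]\vdash_\tau t:T$ and then call $t$ \emph{typed}. This is
the conjunction of \textsf{wf-term} and the typing judgment of~\cite{NR}.

A \emph{theory} consists of a signature and a set of axioms. From now on we fix
a theory $\Theta$ that is wellformed in the sense of~\cite{NR}. We use only the
following parts of that definition, where $\alpha$ is a type variable of the
empty sort.
\begin{itemize}
\item The constructors $\to$, $\propT$ and $\mathsf{itself}$ have arities $2$,
$0$ and $1$.
\item The constants $\imp$, $\All$, $\equiv$ and $\mathsf{TYPE}$ have the
declared types $\propT\to\propT\to\propT$, $(\alpha\to\propT)\to\propT$,
$\alpha\to\alpha\to\propT$ and $\alpha\,\mathsf{itself}$.
\item Every constructor with an arity is in the domain of $\mathit{tcs}$. Hence
every wellformed type has the empty sort.
\item All axioms have type $\propT$, and those of Sect.~\ref{sec:eq} are among
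them.
\end{itemize}
By induction on the typing rules, a term has at most one type in a given
context, and that type is wellformed.

\begin{lemma}\label{lem:typing}
Let $n=|Ts|$.
\begin{enumerate}
\item[(a)] If $Ts\vdash_\tau t:U$, then $Ts\,@\,Us\vdash_\tau t:U$ for every
context $Us$, and $\up_m t=t[r/m]=t$ for all $m\ge n$ and all $r$. In particular,
lifting and substitution fix typed terms.
\item[(b)] If $u:T$, then $Ts\,@\,[T]\vdash_\tau t:U$ iff
$Ts\vdash_\tau t[u/n]:U$.
\item[(c)] If $x:T$ and $Ts\vdash_\tau t:U$, then
$Ts\,@\,[T]\vdash_\tau\bind^x_n\,t:U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each part is an induction on $t$, for all contexts and types. Applications are
treated componentwise. An abstraction adds its type to the front of $Ts$ and
increases $n$ by one; in (b) the term $u$ stays the same because $\up u=u$
by~(a). It remains to look at the leaves.

In (a), an index that has a type is below $n$. In (b), only $t=\Bv i$ is
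affected. For $i<n$ both sides say $U=Ts\,!\,i$. For $i=n$ both say $U=T$, by
(a) and uniqueness of types. For $i>n$ both are false. In (c), only $t=x$ is
affected, and $\Bv n$ has type $T$ in $Ts\,@\,[T]$. \qed
\end{proof}

\section{Logic}

Subscripts on $\All$, $\equiv$ and $\mathsf{TYPE}$ give the instance of $\alpha$
and are omitted where they are clear. We write $\All_T f$ for $\All_T\bullet f$,
and $\All x.\,t$ for $\All_T(\Abs T\,(\bind^x_0\,t))$ when $x=\Fv v\,T$. A class
$c$ is represented by a constant name $\hat c$, and
\[
  \mathsf{ofclass}\;T\;c \;=\;
  \Ct\hat c\,(T\,\mathsf{itself}\to\propT)\bullet\mathsf{TYPE}_T .
\]
A type substitution is \emph{admissible} if it maps each $\Tv a\,S$ either to
itself or to a wellformed type that has sort $S$.

\subsection{Inference Rules}

These are the rules of \M\ for the wellformed theory $\Theta$. The hypotheses
$\Gamma$ and $\Delta$ are arbitrary sets of terms.
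\begin{mathpar}
\inferrule{t\text{ an axiom}\\ \rho\text{ admissible}}{\Gamma\vdash\rho\,t}
\ (\mathrm{Ax})
\and
\inferrule{t:\propT\\ t\in\Gamma}{\Gamma\vdash t}\ (\mathrm{Asm})
\and
\inferrule{\Gamma\vdash t\\ x:T\\ x\text{ does not occur in }\Gamma}
          {\Gamma\vdash\All x.\,t}\ (\All\mathrm{I})
\and
\inferrule{\Gamma\vdash\All_T(\Abs T\,t)\\ u:T}{\Gamma\vdash t[u]}
\ (\All\mathrm{E})
\and
\inferrule{\Gamma\vdash u\\ t:\propT}{\Gamma-\{t\}\vdash t\imp u}
\ ({\imp}\mathrm{I})
\and
\inferrule{\Delta\vdash t\imp u\\ \Gamma\vdash t}{\Delta\cup\Gamma\vdash u}
\ ({\imp}\mathrm{E})
\and
\inferrule{(\Abs T\,t)\bullet u:U}
          {\Gamma\vdash(\Abs T\,t)\bullet u\equiv_U t[u]}\ (\beta)
\and
\inferrule{t:T\to U}
          {\Gamma\vdash\Abs T\,(t\bullet\Bv 0)\equiv_{T\to U}t}\ (\eta)
\and
\inferrule{\hat c\text{ has declared type }\alpha\,\mathsf{itself}\to\propT\\
           T\text{ wellformed}\\ T\text{ has sort }\{c\}}
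          {\Gamma\vdash\mathsf{ofclass}\;T\;c}\ (\mathrm{Cls})
\end{mathpar}
The next lemma is our only induction over these rules.

\begin{lemma}\label{lem:reg}
If $\Gamma\vdash t$ then $t:\propT$.
\end{lemma}

\begin{proof}
An admissible $\rho$ preserves wellformedness of types, commutes with $\to$,
fixes $\propT$, and maps instances of a declared type to instances of that type.
It therefore maps a derivation of $t:\propT$ to one of $\rho\,t:\propT$. This
settles (Ax).

For the other rules, note that their constants are typed whenever $\alpha$ is
instantiated by a wellformed type. The case $(\All\mathrm{I})$ then follows from
Lemma~\ref{lem:typing}(c), the cases $(\All\mathrm{E})$ and $(\beta)$ from
Lemma~\ref{lem:typing}(b), and $(\eta)$ from Lemma~\ref{lem:typing}(a), always
with $Ts=[\,]$. Rule (Asm) has the claim as a premise. The implication rules and
(Cls) need only the typing rule for application. \qed
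\end{proof}

\begin{lemma}[Weakening]\label{lem:weak}
If $\Gamma\vdash t$ and $\Gamma\subseteq\Delta$ then $\Delta\vdash t$.
\end{lemma}

\begin{proof}
We have $t:\propT$. If $t\in\Delta$, use (Asm). Otherwise apply
$({\imp}\mathrm{I})$ to $\Delta\cup\{t\}\vdash t$ to get $\Delta\vdash t\imp t$,
and conclude by $({\imp}\mathrm{E})$. \qed
\end{proof}

\subsection{Equality}\label{sec:eq}

We use six of the seven equality axioms of \M. Their type variables have the
empty sort, and $x,y,z,A,B,f,g$ are free variables with distinct names. The
variables $A$ and $B$ have type $\propT$, and the others have the most general
types possible.
\begin{gather*}
x\equiv x\qquad x\equiv y\imp y\equiv x\qquad
x\equiv y\imp y\equiv z\imp x\equiv z\\
A\equiv B\imp A\imp B\qquad
f\equiv g\imp x\equiv y\imp f\bullet x\equiv g\bullet y\\
\All(\Abs\alpha\,(f\bullet\Bv0\equiv g\bullet\Bv0))\imp
\Abs\alpha\,(f\bullet\Bv0)\equiv\Abs\alpha\,(g\bullet\Bv0)
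\end{gather*}

\begin{lemma}\label{lem:inst}
In one of these axioms, replace the type variables by wellformed types, and then
the free variables $x_1,\dots,x_m$ simultaneously by typed terms $u_1,\dots,u_m$
of the corresponding types. The result is provable from $\emptyset$.
\end{lemma}

\begin{proof}
Wellformed types have the empty sort, so (Ax) proves the type instance from
$\emptyset$. Apply $(\All\mathrm{I})$ to $x_m,\dots,x_1$ in this order, which is
allowed as there are no hypotheses. An occurrence of $x_j$ below $d$
abstractions of the axiom becomes $\Bv(d+m-j)$. Now apply $(\All\mathrm{E})$ to
$u_1,\dots,u_m$. The $j$th elimination replaces the indices that came from $x_j$
and leaves the other indices alone, since they are smaller at each position. By
Lemma~\ref{lem:typing}(a), it inserts $u_j$ unchanged and does not affect
$u_1,\dots,u_{j-1}$. \qed
\end{proof}

Define $s\approx t$ to mean that $\emptyset\vdash s\equiv_T t$ for some $T$.

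\begin{lemma}\label{lem:eq}\leavevmode
\begin{enumerate}
\item[(a)] If $s\approx t$, then $s$ and $t$ are typed and have the same type.
\item[(b)] The relation $\approx$ is an equivalence on typed terms. If
$f\approx g$, $s\approx t$ and $f\bullet s$ is typed, then
$f\bullet s\approx g\bullet t$.
\item[(c)] If $s\approx t$ and $\Gamma\vdash s$, then $\Gamma\vdash t$.
\item[(d)] If $f\bullet x\approx g\bullet x$ and $x$ occurs in neither of the
terms $f$ and $g$, then $f\approx g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:reg}, $s\equiv_T t$ is typed, which forces $s:T$ and
$t:T$.

(b) Part (a) provides the types needed to instantiate the axioms of
reflexivity, symmetry, transitivity and application by Lemma~\ref{lem:inst}.
Discharge their premises by $({\imp}\mathrm{E})$.

(c) By Lemma~\ref{lem:reg} and (a), $s$ and $t$ have type $\propT$. The fourth
axiom gives $\emptyset\vdash s\imp t$, and $({\imp}\mathrm{E})$ gives
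$\emptyset\cup\Gamma\vdash t$.

(d) By (a), we have $x:T$ and $f,g:T\to U$ for some $T$ and $U$. Binding $x$
does not change $f$ or $g$, so $(\All\mathrm{I})$ gives
$\emptyset\vdash\All_T(\Abs T\,(f\bullet\Bv0\equiv g\bullet\Bv0))$. The last
axiom and two uses of $(\eta)$ yield
$f\approx\Abs T\,(f\bullet\Bv0)\approx\Abs T\,(g\bullet\Bv0)\approx g$. \qed
\end{proof}

\subsection{Conversion}

We come to the central step. It makes no typing assumption about the reduct.

\begin{theorem}\label{thm:conv}
In a wellformed theory, let $s$ be typed and $s\rhd^*t$. Then $s\approx t$.
Consequently $t$ has the type of $s$, and $\Gamma\vdash s$ iff $\Gamma\vdash t$
for every set $\Gamma$.
\end{theorem}

\begin{proof}
The consequences follow from Lemma~\ref{lem:eq}(a--c). As $\approx$ is an
equivalence that relates only typed terms, it suffices to treat one step
$s\rhd t$. We use induction on the size of $s$. Leaves do not reduce, so there
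are two cases.

\emph{Case $s=f\bullet u$.} A step at the root is an instance of $(\beta)$. For
a step inside $f$ or $u$, use the induction hypothesis and
Lemma~\ref{lem:eq}(b).

\emph{Case $s=\Abs T\,a$.} Choose $x:T$ occurring in neither $s$ nor $t$. Rule
$(\beta)$ gives $s\bullet x\approx a[x]$, so $a[x]$ is typed. By
Lemma~\ref{lem:eq}(d) it is enough to show
\[
  a[x]\approx t\bullet x .
\]
If the step is at the root, then $a=\up t\bullet\Bv0$, and the two sides are
identical by~(\ref{eq:cancel}). Otherwise $t=\Abs T\,b$ with $a\rhd b$. Then
$a[x]\rhd b[x]$ by Lemma~\ref{lem:open}. As $a[x]$ has the size of $a$, the
induction hypothesis gives $a[x]\approx b[x]$. Thus $b[x]$ is typed. By
Lemma~\ref{lem:typing}(b), read from right to left, so is $t\bullet x$. Now
$(\beta)$ gives $t\bullet x\approx b[x]\approx a[x]$. \qed
\end{proof}

Provable terms are typed by Lemma~\ref{lem:reg}. Hence $\Gamma\vdash s$ and
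$s\rhd^*t$ imply $\Gamma\vdash t$ without any further condition.

\section{Proof Terms and Checker}\label{sec:checker}

Proof terms are given by
\begin{align*}
P,Q ::={}& \mathsf{PAxm}\;t\;\sigma \mid \mathsf{PBound}\;i \mid
           \mathsf{Hyp}\;t \mid \mathsf{OfClass}\;T\;c\\
  \mid{}& \mathsf{Abst}\;T\;P \mid \mathsf{AbsP}\;t\;P \mid
           \mathsf{Appt}\;P\;t \mid \mathsf{AppP}\;P\;Q .
\end{align*}
Here $\sigma$ is a list of entries $((a,S),T)$. It is read as the type
substitution that maps $\Tv a\,S$ to $T$ and fixes unlisted variables. The list
$\mathsf{hyps}\;P$ collects the terms $t$ for which $\mathsf{Hyp}\;t$ occurs
in~$P$.

The checker calls a partial function $\mathsf{norm}$ on terms. All we need is
\begin{equation}\label{eq:norm}
  \mathsf{norm}\;s=t \quad\text{implies}\quad s\rhd^*t .
\end{equation}
The normalizer \textsf{beta-eta-norm} has a $\beta$-phase followed by an
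$\eta$-phase. Both change a term only by contracting redexes and by replacing
subterms with the results of recursive calls. Since $\rhd^*$ is transitive and
closed under the term constructors, (\ref{eq:norm}) follows by induction on a
terminating computation. The strategy is irrelevant.

The core of the checker is a partial function $R(xs,N,Hs,P)$. The list $xs$
holds the variables chosen for the enclosing $\mathsf{Abst}$ nodes, $N$ is the
set of names in use, and $Hs$ lists the available hypotheses. We write
$t\langle xs\rangle$ for $t$ with its loose indices $0,1,\dots$ replaced by the
members of $xs$. Our only use of this definition is that each free variable of
$t\langle xs\rangle$ occurs in $t$ or in $xs$. In the following clauses $R(Q)$
is a recursive call with unchanged $xs$, $N$ and $Hs$. A clause fails if a test
or a call fails.
\begin{itemize}
\item $\mathsf{PAxm}\;t\;\sigma$. Test that $t$ is an axiom, that the keys of
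$\sigma$ are distinct, and that in each entry $((a,S),T)$ the type $T$ is
wellformed and has sort $S$. Return $\All x_1.\,\dots\All x_m.\,\sigma\,t$,
where the $x_j$ are the free variables of $\sigma\,t$.
\item $\mathsf{PBound}\;i$. Test that $i<|Hs|$. Return $Hs\,!\,i$.
\item $\mathsf{Hyp}\;t$. Test that $t$ is in $Hs$. Return $t$.
\item $\mathsf{OfClass}\;T\;c$. Test the premises of (Cls). Return
$\mathsf{ofclass}\;T\;c$.
\item $\mathsf{Abst}\;T\;Q$. Test that $T$ is wellformed. Pick $v\notin N$ and
let $x=\Fv v\,T$. Return $\All x.\,R(x\# xs,N\cup\{v\},Hs,Q)$.
\item $\mathsf{AbsP}\;t\;Q$. Let $A=t\langle xs\rangle$ and test that
$A:\propT$. Return $A\imp R(xs,N,A\# Hs,Q)$.
\item $\mathsf{Appt}\;Q\;t$. Let $u=t\langle xs\rangle$. Test that $R(Q)$ has
the form $\All_T f$ and that $u:T$. Return $b[u]$ if $f$ is an abstraction with
body $b$, and $f\bullet u$ otherwise.
\item $\mathsf{AppP}\;Q\;Q'$. Test that $\mathsf{norm}\,(R(Q))$ has the form
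$A\imp B$ and that $\mathsf{norm}\,(R(Q'))=A$. Return $B$.
\end{itemize}

\begin{lemma}\label{lem:replay}
Suppose that all members of $Hs$ have type $\propT$, and that $N$ contains the
name of every free variable in $xs$, $Hs$ and $P$. If $R(xs,N,Hs,P)=p$, then
$\mathsf{set}\;Hs\vdash p$.
\end{lemma}

\begin{proof}
We use induction on $P$. Every recursive call inherits the two assumptions:
$\mathsf{Abst}$ adds its new name to $N$, and $\mathsf{AbsP}$ adds a hypothesis
of type $\propT$ whose variables come from $P$ and $xs$. Let
$\Gamma=\mathsf{set}\;Hs$.

For $\mathsf{PAxm}$, the tests make $\sigma$ admissible, so
$\emptyset\vdash\sigma\,t$. The $x_j$ are typed by Lemma~\ref{lem:reg}. Apply
$(\All\mathrm{I})$ to them and then weaken to $\Gamma$.

For $\mathsf{PBound}$ and $\mathsf{Hyp}$ use (Asm), and for $\mathsf{OfClass}$
use (Cls).

For $\mathsf{Abst}$, apply $(\All\mathrm{I})$ to the induction hypothesis. The
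variable $x$ does not occur in $\Gamma$ because $v\notin N$.

For $\mathsf{AbsP}$, the induction hypothesis and $({\imp}\mathrm{I})$ prove $p$
from $\Gamma-\{A\}$. Weaken to~$\Gamma$.

For $\mathsf{Appt}$, we have $\Gamma\vdash\All_T f$, and so $f:T\to\propT$ by
Lemma~\ref{lem:reg}. By Lemma~\ref{lem:typing}(a), $\up f=f[u]=f$, and
$\All_T(\Abs T\,(f\bullet\Bv0))$ is typed. This term reduces to $\All_T f$, so it
is provable from $\Gamma$ by Theorem~\ref{thm:conv}. Rule $(\All\mathrm{E})$
gives $\Gamma\vdash f\bullet u$. Since $f\bullet u\rhd^*p$,
Theorem~\ref{thm:conv} gives $\Gamma\vdash p$.

For $\mathsf{AppP}$, the induction hypotheses, (\ref{eq:norm}) and
Theorem~\ref{thm:conv} give $\Gamma\vdash A\imp B$ and $\Gamma\vdash A$. Apply
$({\imp}\mathrm{E})$. \qed
\end{proof}

Now let $\Theta$ be any theory. The function $\mathsf{replay}\;\Theta\;P$ tests
that all members of $\mathsf{hyps}\;P$ have type $\propT$ and returns
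\[
  \mathsf{norm}\,(R([\,],N_P,\mathsf{hyps}\;P,P)),
\]
where $N_P$ is the set of names of free variables in $P$. The predicate
$\textsf{check-proof}\;\Theta\;P\;p$ holds if $\Theta$ is wellformed and
$\mathsf{replay}\;\Theta\;P$ returns $p$. As in~\cite{NR}, the judgment
$\Theta,\Gamma\Vdash p$ says that $\Theta$ is wellformed, that all members of
$\Gamma$ have type $\propT$, and that $\Gamma\vdash p$ in $\Theta$.

\begin{theorem}\label{thm:sound}
If $\textsf{\upshape check-proof}\;\Theta\;P\;p$, then
$\Theta,\mathsf{set}\,(\mathsf{hyps}\;P)\Vdash p$.
\end{theorem}

\begin{proof}
The checker has tested the conditions on $\Theta$ and on the hypotheses. The
hypotheses occur in $P$, so the names of their variables are in $N_P$. By
Lemma~\ref{lem:replay}, the result of $R$ is provable from
$\mathsf{set}\,(\mathsf{hyps}\;P)$. By (\ref{eq:norm}) and
Theorem~\ref{thm:conv}, so is $p$. \qed
\end{proof}

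\section{Size and Structure of the Proof}

Nipkow and Ro{\ss}kopf report 4,700 lines for their library on types and terms,
3,000 for derived rules and 500 for the checker. Lines of a formal proof cannot
be compared with pages of an informal one, so we compare what has to be proved.
\begin{itemize}
\item \emph{Preservation lemmas.} The development~\cite{AFP} shows beforehand
that reduction preserves wellformedness and types. It does so separately for the
two properties and for $\beta$ and $\eta$ (see its theories
\textsf{BetaNormProof} and \textsf{EtaNormProof}), and it has further versions
for the normalization functions. None of these is a prerequisite here. We never
type the lifting of an open term, or a substitution of an open term for an
index.
\item \emph{Conversion.} The lengthy proof mentioned in~\cite[Sect.~7]{NR} is
replaced by Theorem~\ref{thm:conv} and its lemmas. One induction handles $\beta$
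and $\eta$. It opens one binder at a time and carries no list of opened
variables, no typing context and no hypotheses.
\item \emph{Derived rules.} Lemmas~\ref{lem:weak}--\ref{lem:eq} only extend
given derivations by a few rules. No derivation is transformed, and no variable
is renamed. We need no theorem that provability is closed under type or term
substitution.
\item \emph{Sorts.} The only fact used is that wellformed types have the empty
sort. Coregularity and the order properties of the subclass relation play no
role.
\end{itemize}

\section{Trust Assumptions}

Unlike the original, our proof has not been checked by a machine. The clauses
for $R$ are our reconstruction of the function outlined in~\cite{NR} and
implemented in~\cite{AFP}; we have not compared them line by line with the
Isabelle text. The argument is insensitive to the incidental choices in them. It
applies to any supply of fresh names, any normalizer with
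property~(\ref{eq:norm}), and any selection and order of the variables
quantified in $\mathsf{PAxm}$. Additional tests only shrink the set of accepted
proofs, and normalizing further results of $R$ is harmless by
Theorem~\ref{thm:conv}.

To run the checker one must also implement its tests, for example by
representing maps as association lists and deciding type instances by matching.
This refinement accounts for another 1,800 lines in~\cite{NR}. It is not part of
Theorem~\ref{thm:sound}, and we do not claim to simplify it.

\end{document}
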